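# Limits of Element-Wise Rate Estimation in Clustered Cell-Free Networks: A Staircase in the Dynamic Range

Claude

*Autonomous unpublished manuscript*

**Abstract**—The stabilized element-wise rate estimation (SERE) method approximates ergodic downlink rates by deterministic equivalents. Its analysis treats the dynamic range $\kappa$ of the large-scale gains as a constant, although in distributed deployments $\kappa$ often exceeds the number of antennas. We study its worst-case per-user error over all gains and transmit powers. We assume independent Rayleigh fading, at least $N$ antennas per subnetwork, and antenna-to-user ratios in a fixed interval above one. For zero-forcing and $\kappa=N^a$, the error is $\Theta(\kappa^2/N)$ for $0\le a\le1/2$. It tends to Euler's constant (0.833 bit) for $1/2<a<2/3$, tends to twice that constant for $2/3<a<1$, and diverges for $a>1$. For regularized zero-forcing with worst-case regularization, the error is already $\log(\kappa^2/N)+O(1)$ for $1/2<a<1$, because the method counts a user's own beam as interference. Deleting that user from one term restores the staircase. All lower bounds come from networks whose nodes occupy at most two locations.

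**Index Terms**—clustered cell-free networks, downlink rate, deterministic equivalents, dynamic range, lower bounds

## I. Introduction

In a clustered cell-free network, each subnetwork serves its users jointly from base stations (BSs) at very different distances. The gains in one channel matrix can therefore span several orders of magnitude. A rate estimator for such networks has to tolerate this spread.

Niu, Hao, Wu, and Wang [1] proposed SERE for zero-forcing (ZF) and regularized ZF (RZF) precoding. They replace each term of the signal-to-interference-plus-noise ratio (SINR) by a function of deterministic equivalents for diagonal resolvent entries. Their convergence proof treats the gains as uniformly bounded. So do the underlying theory [2], the precoding analyses [3], [4], and the recent ZF analysis [5].

Quantitative resolvent estimates are also available. They include local laws for flat variance profiles [6], additive bounds for heterogeneous covariances at fixed regularization [7], and relative bounds for identically distributed rows [8]. It is further known that cell-free channels [9] and keyhole channels [10] need not harden. However, these results do not determine how much dynamic range the rate approximation tolerates, or how large its error is when it fails.

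In this paper, we answer both questions for every range $\kappa=N^a$ with $0\le a<1$, apart from the exact constants at two thresholds. Table I summarizes the worst-case errors under the assumptions of Section II. Rates are in nats, and $\gamma=0.5772\ldots$ is Euler's constant.

**Table I. Worst-case per-user error for $\kappa=N^a$ as $N\to\infty$**

| Range | SERE under ZF, or corrected SERE under RZF | SERE under RZF |
|---|---|---|
| $0\le a\le 1/2$ | $\Theta(N^{2a-1})$ | $\Theta(N^{2a-1})$ |
| $1/2<a<2/3$ | $\gamma+o(1)$ | $(2a-1)\log N+O(1)$ |
| $2/3<a<1$ | $2\gamma+o(1)$ | $(2a-1)\log N+O(1)$ |
| $a>1$ | $\ge\frac{a-1}{2}\log N-O(1)$ | $\ge\frac{a-1}{2}\log N-O(1)$ |

The diagonal resolvent entries remain accurate for every $a<1$. The two finite steps are caused by inter-subnetwork interference. Beyond $N^{1/2}$, one beam can carry almost all of it. Beyond $N^{2/3}$, that beam can leak through one antenna, so the interference becomes a product of two exponential variables. Our upper bounds show that no network in these ranges does worse.

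The proofs use the logarithmic Jensen gap, as in [11], and the combination of Gaussian integration by parts with the Poincaré inequality from [12]. The main technical step is a maximum principle that controls the mean power of every antenna in relative terms.

## II. System Model

### A. Signal Model

We use the model of [1]. Subnetwork $m$ has $N_m\ge N$ antennas, $K_m$ users, power $P_m>0$, and regularization parameter $\alpha_m\ge0$. The number of subnetworks and the noise power $N_0>0$ are arbitrary. For fixed $1<\beta_1<\beta_2$, we require $\beta_1\le N_m/K_m\le\beta_2$. All channel coefficients are independent circular complex Gaussians with variances in $[1,\kappa]$.

The symbols $c,C,O,\lesssim,\asymp$ involve constants depending only on $\beta_1,\beta_2$ and on any fixed moment order $p$. We take $N$ large in terms of these. We write $\|\cdot\|_p$ for the $L^p$ norm and $\|\cdot\|$ for the operator or Euclidean norm.

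Let $G$ be the channel matrix within subnetwork $m$. Put $X=G/\sqrt{N_m}$ and $v_{ij}=\mathbb E|X_{ij}|^2$, and define
$$Q=(XX^\dagger+\alpha I)^{-1},\qquad \Pi=I-X^\dagger QX,\qquad B=X^\dagger Q^2X=\partial_\alpha\Pi .$$
The precoder is $\xi_mX^\dagger Q/\sqrt{N_m}$, where $\xi_m^2=P_m/T_m$ and $T_m=N_m^{-1}\operatorname{tr}B$. The rows of $X$ are $x_i$ and its columns are $y_j$. The superscripts $(i)$ and $[j]$ denote deletion of row $i$ and column $j$.

### B. Achievable Rate and Its Estimate

The ergodic rate of user $k$ in subnetwork $m$ is $R=\mathbb E\log(1+1/Z)$, where the inverse SINR is
$$Z=\frac{1}{(1-\alpha_mQ_{kk})^2}\Big(\frac{N_0T_m}{P_m}+\alpha_m^2Q_{kk}^2J_m+\sum_{n\ne m}\frac{P_nT_m}{P_mT_n}J_n\Big).\tag{1}$$
Here $J_m=x_kB^{(k)}x_k^\dagger$; by (4) below, the middle term is the intra-subnetwork interference $\alpha_m^2((Q^2)_{kk}-Q_{kk}^2)$. For $n\neq m$, $J_n=xBx^\dagger$, where $B$ belongs to subnetwork $n$ and $\sqrt{N_n}\,x$ is the user's channel from that subnetwork.

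In each subnetwork, SERE solves
$$\phi_i^{-1}=\alpha+\sum_jv_{ij}\psi_j,\qquad \psi_j^{-1}=1+\sum_iv_{ij}\phi_i,\tag{2}$$
$$\lambda_i=\phi_i^2\Big(1+\sum_jv_{ij}\mu_j\Big),\qquad \mu_j=\psi_j^2\sum_iv_{ij}\lambda_i .\tag{3}$$
Our $\psi,\mu$ are the stabilized variables $-\hat\psi,\hat\mu$ of [1]. By [2], system (2) has a positive solution that is analytic in $\alpha>0$, with $\alpha\phi_i\to1$ and $\psi_j\to1$ as $\alpha\to\infty$. Differentiation gives $\lambda=-\phi'$ and $\mu=\psi'$. For ZF we take $\alpha\downarrow0$; Appendix B shows that the limits exist. We always use exact solutions.

The SERE estimate is $\bar R=\log(1+1/\bar Z)$, where $\bar Z$ is obtained from (1) by the substitutions
$$Q_{kk}\to\phi_k,\qquad T_n\to\bar T_n=N_n^{-1}\sum_j\mu_j,\qquad J_n\to\bar J_n=\sum_jV_{jj}\mu_j .$$
In the last two, $\mu$ belongs to subnetwork $n$, and $V$ is the covariance of the user's normalized channel from it. This includes $n=m$.

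Let $\Delta(N,\kappa)$ be the supremum of $|R-\bar R|$ over all networks and users as above. Let $\Delta_{\rm ZF}(N,\kappa)$ be the supremum with every $\alpha_m=0$. Both are nondecreasing in $\kappa$.

## III. Element-Wise Error Analysis

The lemmas concern one subnetwork, whose dimensions we write as $K\times N$. They remain valid after a bounded number of rows or columns is deleted. Put
$$\varepsilon=\kappa/N,\qquad \eta=\kappa^2/N,\qquad L=\log(e\kappa),\qquad \zeta=\varepsilon L^{2/3}.$$
Let $f_i=X^\dagger Qe_i$ be the beam of user $i$, so that $B=\sum_if_if_i^\dagger$. The rank-one update formula gives $\Pi\preceq\Pi^{(i)}$, $Q\preceq Q^{[j]}$, and
$$Q_{ii}=\frac1{\alpha+t_i},\quad t_i=x_i\Pi^{(i)}x_i^\dagger,\quad (Q^2)_{ii}=Q_{ii}^2(1+x_iB^{(i)}x_i^\dagger),\tag{4}$$
$$\Pi_{jj}=\frac1{1+\rho_j},\quad \rho_j=y_j^\dagger Q^{[j]}y_j,\quad B_{jj}=\Pi_{jj}^2\,y_j^\dagger (Q^{[j]})^2y_j,\tag{5}$$
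$$f_i=Q_{ii}\Pi^{(i)}x_i^\dagger,\qquad B=f_if_i^\dagger+(I-f_ix_i)B^{(i)}(I-f_ix_i)^\dagger.\tag{6}$$

For $Y>0$, define the Jensen gap $\mathcal G(Y)=\log\mathbb EY-\mathbb E\log Y$. For $\theta\lesssim1$, call $Y$ *$\theta$-concentrated* if, for every fixed $p$,
$$\|Y/\mathbb EY-1\|_p\lesssim\sqrt\theta,\qquad \|\mathbb EY/Y\|_p\lesssim1 .$$
We use three elementary rules.

- **(R1)** Positive linear combinations, reciprocals, and products of boundedly many $\theta$-concentrated variables are $\theta$-concentrated. Expectation commutes with the last two operations up to a factor $e^{O(\theta)}$. Such variables have gap $O(\theta)$. These facts follow from the Minkowski, Jensen, and Hölder inequalities, together with $y-1-\log y\le y-2+1/y=(y-1)^2/y$.
- **(R2)** Concavity of the logarithm gives $\mathcal G(\sum_rY_r)\le\max_r\mathcal G(Y_r)$, with no independence needed. An exponential variable has gap $\gamma$. Hence $\mathcal G(xMx^\dagger)\le\gamma+\mathcal G(\operatorname{tr}VM)$ when $x\sim\mathcal{CN}(0,V)$ is independent of a nonzero $M\succeq0$.
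- **(R3)** Let $U$ be $\varepsilon$-concentrated with $\varepsilon\le c$, and let $Y>0$ have relative standard deviation $\sigma\lesssim1$. By Cauchy–Schwarz, $\mathbb E[UY]=\mathbb EU\,\mathbb EY\,e^{O(\sigma\sqrt\varepsilon)}$. Thus $\mathcal G(UY)\le\mathcal G(Y)+O(\varepsilon+\sigma\sqrt\varepsilon)$.

**Lemma 1.** *Let $\varepsilon\le c$ and $\alpha\ge0$. Then $Q_{ii}$, $1-\alpha Q_{ii}$, $\Pi_{jj}$, and $T$ are $\varepsilon$-concentrated.*

*Let $J=xBx^\dagger$, where $x\sim\mathcal{CN}(0,V)$ is independent of $X$, and $V$ is diagonal with entries in $[1/N,\varepsilon]$. Then $\|J\|_p\lesssim\mathbb EJ$, and:*

*(a) $J$ is $\eta$-concentrated if $\kappa\le N^{1/2}$;*

*(b) $\mathcal G(J)\le\gamma+C\kappa^3/N^2$ if $\kappa\le N^{2/3}$;*

*(c) $\mathcal G(J)\le2\gamma+C\sqrt\varepsilon$.*

*Proof:* See Appendix A. ∎

**Lemma 2.** *Let $\zeta\le c$ and $\alpha\ge0$. Each of the ratios*
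$$\frac{\mathbb EQ_{ii}}{\phi_i},\qquad \frac{1-\alpha\mathbb EQ_{ii}}{1-\alpha\phi_i},\qquad \frac{\mathbb E\Pi_{jj}}{\psi_j},\qquad \frac{\mathbb EB_{jj}}{\mu_j}$$
*equals $e^{O(\zeta)}$.*

*Proof:* See Appendix B. ∎

These lemmas lead to the main result. We write $u\ll v$ for $u/v\to0$ as $N\to\infty$.

**Theorem 1.** *Under the assumptions of Section II:*

*(i) $\Delta_{\rm ZF}\asymp\kappa^2/N$ for $1\le\kappa\le N^{1/2}$;*

*(ii) $\Delta_{\rm ZF}\to\gamma$ if $N^{1/2}\ll\kappa\ll N^{2/3}$;*

*(iii) $\Delta_{\rm ZF}\to2\gamma$ if $N^{2/3}\ll\kappa\le N/\log N$;*

*(iv) $\Delta_{\rm ZF}\ge\frac12\log(\kappa/N)-C$ for $\kappa\ge N$.*

*Proof:* We first reduce the rate error to a Jensen gap, then estimate the terms of (1), and finally combine the bounds. The first two stages allow arbitrary $\alpha_m\ge0$.

*1) Reformulation.* The function $\log(1+1/z)$ is convex, and $\log(1+z)$ is concave. Therefore
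$$0\le R-\log(1+1/\mathbb EZ)\le\mathcal G(Z).\tag{7}$$
Define $\hat Z$ and $\hat R$ in the same way as $\bar Z$ and $\bar R$, but replace $\bar J_m$ by
$$\hat J_m=\sum_jv_{kj}\mu_j^{(k)},\tag{8}$$
where $\mu^{(k)}$ solves (2)–(3) with row $k$ deleted. Under ZF this term has coefficient zero, so $\hat R=\bar R$.

*2) Bounds for the individual terms.* Assume $\kappa\le N/\log N$. By Lemma 1 and (R1), each nonzero term of (1) has the form $U$ or $UJ_n$, with $U$ $\varepsilon$-concentrated. The relative standard deviation of $J_n$ is $O(\min\{1,\sqrt\eta\})$. Set
$$\vartheta=\zeta+\sqrt{\varepsilon\min\{1,\eta\}} .$$
Lemma 2 and (R3) give $\mathbb EZ=\hat Ze^{O(\vartheta)}$. Subnetworks with more than $N$ antennas only have smaller errors. Combining (R2), (R3), and (7), we obtain
$$-C\vartheta\le R-\hat R\le\max_n\mathcal G(J_n)+C\vartheta.\tag{9}$$

*3) Worst-case error.* We have $\vartheta\to0$, and $\vartheta\lesssim\eta$ when $\eta\le1$. Lemma 1(a)–(c) and (9) therefore prove the upper bounds in (i)–(iii). The networks of Sections V-A to V-D prove the four lower bounds. ∎

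The two finite steps cannot be removed by combining the SERE terms differently.

**Corollary 1.** *Consider ZF rate estimates that depend only on $N$, $\kappa$, and the SERE values of the signal, normalized noise, intra-subnetwork interference, and inter-subnetwork interference. Their smallest worst-case error tends to $\gamma/2$ in regime (ii) and to $\gamma$ in regime (iii).*

*Proof:* By (9), the estimates $\bar R+\gamma/2$ and $\bar R+\gamma$ attain these values. Conversely, take the network of Section V-B or V-C. A network of two subnetworks with all gains equal to one has the same four SERE values after its two powers are adjusted. By (i), its rate is $\bar R+o(1)$. The two true rates thus differ by $\gamma+o(1)$ or $2\gamma+o(1)$, and any common estimate misses one of them by at least half of this. ∎

## IV. Algorithm

Under RZF, the true intra-subnetwork interference involves $B^{(k)}$, whereas $\bar J_m$ approximates $\operatorname{tr}V_kB$, with $V_k=\operatorname{diag}(v_{kj})_j$. The latter contains the user's own beam. Wagner et al. [3, eq. (23)] already omit the own-user summand in their single-cell formula. For bounded gains the distinction vanishes asymptotically, but for $\kappa\gg N^{1/2}$ it can dominate the error.

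**Algorithm 1: Leave-One-Out SERE for User $k$**

1. Solve (2)–(3) in every subnetwork.
2. Solve (2)–(3) again in the serving subnetwork, with row $k$ deleted.
3. Use (8) for the intra-subnetwork interference, keep all other SERE terms, and return $\hat R$.

Step 2 costs $O(K_mN_m)$ operations per iteration for each user evaluated. Let $\hat\Delta(N,\kappa)$ be the supremum of $|R-\hat R|$ over all networks, users, and $\alpha_m\ge0$.

**Theorem 2.** *Under the assumptions of Section II, statements (i)–(iv) of Theorem 1 also hold for $\hat\Delta$. The uncorrected method satisfies*
$$\Delta\asymp\kappa^2/N\quad\text{for }1\le\kappa\le N^{1/2},$$
$$\Delta=\log(\kappa^2/N)+O(1)\quad\text{for }N^{1/2}\le\kappa\le N/\log N .$$

*Proof:* Both $\Delta$ and $\hat\Delta$ are at least $\Delta_{\rm ZF}$. Together with (9), this proves the claim about $\hat\Delta$.

To compare $\bar R$ with $\hat R$, put $W=f_k^\dagger V_kf_k$ and $w=B^{(k)}x_k^\dagger$. By (6),
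$$\operatorname{tr}V_k(B-B^{(k)})=W+WJ_m-2\operatorname{Re}w^\dagger V_kf_k .$$
This lies between $-w^\dagger V_kw$ and $2W+WJ_m+w^\dagger V_kw$. Moreover, $W\le\varepsilon\|B\|$ and $w^\dagger V_kw\le\varepsilon\|B^{(k)}\|J_m$.

With $b$ as in (15) of Appendix A, we have $\mathbb EJ_m\gtrsim b$, while $\|B\|$ and $\|B^{(k)}\|$ have $L^2$ norm $O(\kappa b)$, and $\kappa b\le1$. Lemma 1 gives $\|J_m\|_2\lesssim\mathbb EJ_m$. Hence
$$1-C\varepsilon\le\frac{\mathbb E\operatorname{tr}V_kB}{\mathbb EJ_m}\le1+C\eta .$$
Lemma 2 now gives $-C\zeta\le\hat R-\bar R\le\log(1+C\eta)+C\zeta$. With (9), this proves both upper bounds on $\Delta$. The remaining lower bound is proved in Section V-E. ∎

## V. Performance Evaluation on Two-Site Networks

We now prove the lower bounds. Take a main site and a remote site. Links within a site have gain $\kappa$, and links between the sites have gain one. Up to a common factor, the path-loss law of [1] produces these gains at a suitable separation. With the parameters of [1], a separation of 100 m already gives $\kappa\approx283$.

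There are two subnetworks, each with $N$ antennas and $K=\lfloor N/\beta_1\rfloor$ users. Subnetwork 1 lies entirely at the remote site. Subnetwork 2 has $r$ users and $s$ antennas at the remote site and the rest at the main site, where
$$1\le r\le s\le\min\{\lceil1/\varepsilon\rceil,\ K/2,\ (N-K)/2\}.$$
Matrices below refer to subnetwork 2. Every remote user has the same normalized covariance $V$ from it. Let $l$ be a remote user of subnetwork 2, and put $W=f_l^\dagger Vf_l$. Let $x$ be the normalized channel from subnetwork 2 to a user of subnetwork 1, and put $J=xBx^\dagger$.

Apply (14) of Appendix A to the main-site block of $X$ divided by $\sqrt\kappa$, and call the resulting variable $\omega_0$. By interlacing,
$$B\text{ has at most }r\text{ eigenvalues above }\omega_0/\kappa,\qquad \|B^{(l)}\|\le\omega_0/\kappa\ \text{ if }r=1.\tag{10}$$

Except in Section V-D, assume $\kappa\le N/\log N$ and $\alpha\le1$, so that $\operatorname{tr}V\le3$. We record three estimates.

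First, for a remote antenna $j$, we have $\mathbb E\rho_j\lesssim\sum_iv_{ij}\le3$. Thus $\mathbb E\Pi^{(l)}_{jj}\ge\mathbb E\Pi_{jj}\gtrsim1$. Let $Y$ be the sum of $|(\Pi^{(l)}x_l^\dagger)_j|^2$ over the remote antennas. Each summand is conditionally exponential, with mean between $\varepsilon(\Pi^{(l)}_{jj})^2$ and $\varepsilon$. Hence $\mathbb EY\asymp\|Y\|_2\asymp s\varepsilon$. Since $\|1/Q_{ll}\|_4\lesssim1$, (6) and Cauchy–Schwarz give
$$\mathbb EW\ge\varepsilon\,\mathbb E[Q_{ll}^2Y]\ge\frac{\varepsilon(\mathbb EY)^2}{\mathbb E[Y/Q_{ll}^2]}\gtrsim s\varepsilon^2 .\tag{11}$$

Second, let $r=1$, and let $J^\circ=J-|xf_l|^2$ be the interference from the other beams. By (6) and (10),
$$\mathbb EJ^\circ\le2\,\mathbb E\operatorname{tr}VB^{(l)}+2\,\mathbb E[W\,x_lB^{(l)}x_l^\dagger]\lesssim1/\kappa.\tag{12}$$

Third, use ZF, let $P_1\to\infty$, and then let $N_0\to0$. By Lemmas 1 and 2, every user of subnetwork 1 has
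$$R-\bar R\longrightarrow\log\frac{\bar T_1\bar J}{\bar T_2}-\mathbb E\log\frac{T_1J}{T_2}=\mathcal G(J)+O(\zeta).\tag{13}$$
The resulting lower bounds therefore also apply to the average rate of that subnetwork.

### A. Small Dynamic Range

A $\theta$-concentrated variable $Y$ with $\mathbb EY=1$ and $\operatorname{Var}Y\gtrsim\theta$ has gap $\gtrsim\theta$. Indeed,
$$\mathcal G(Y)\ge\mathbb E\frac{(Y-1)^2}{2(1+Y)}\ge\frac{(\operatorname{Var}Y)^2}{2\,\mathbb E[(Y-1)^2(1+Y)]}\gtrsim\theta .$$

Let $\kappa_0\le\kappa\le N^{1/2}$, for a large constant $\kappa_0$. Take $r=\lfloor N/\kappa^2\rfloor$ and $s=\lceil1/\varepsilon\rceil$. By (10), $\mathbb EJ\lesssim r\varepsilon+1/\kappa\lesssim1/\kappa$. By (11),
$$\operatorname{Var}J\ge\mathbb E\operatorname{tr}(VBVB)\ge r(\mathbb EW)^2\gtrsim1/N .$$
Thus $\mathcal G(J)\gtrsim\eta$. Since $\zeta/\eta=L^{2/3}/\kappa$, this dominates the remainder in (13) when $\kappa_0$ is large.

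For $\kappa\le\kappa_0$, set all gains to one. Solving (2)–(3) gives $\bar J=\bar T_2=\bar T_1=K/(N-K)$, which equals $\mathbb ET_1$ by the inverse Wishart mean. The limit in (13) is then at least $-\mathbb E\log(J/T_2)$. The variable $J/T_2$ is $(1/N)$-concentrated. Given $X$, it has mean one and variance $\operatorname{tr}B^2/(\operatorname{tr}B)^2\ge1/K$. The error is therefore $\gtrsim1/N$, which completes (i).

### B. One Dominant Beam

Let $\kappa\gg N^{1/2}$, $r=1$, and $s=\lceil1/\varepsilon\rceil$. By (11) and (12), $\mathbb EJ^\circ/\mathbb EJ\lesssim1/\eta\to0$.

The variable $h=xf_l/\sqrt W$ is $\mathcal{CN}(0,1)$ and independent of $X$. Since $\mathbb E[x^\dagger x\mid X,h]\preceq(1+|h|^2)V$, we have
$$\mathbb E[J\mid h]\le|h|^2\,\mathbb EJ+\mathbb EJ^\circ .$$
Conditional Jensen gives
$$\mathcal G(J)\ge-\mathbb E\log\big(|h|^2+\mathbb EJ^\circ/\mathbb EJ\big)\to\gamma .$$
With (13), this completes (ii).

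### C. One Dominant Beam Through One Antenna

Let $\kappa\gg N^{2/3}$ and $r=s=1$, with antenna 1 remote. The first coordinates of $x$ and $x_l^\dagger$ are $\sqrt\varepsilon h$ and $\sqrt\varepsilon h'$, where $h,h'$ are independent $\mathcal{CN}(0,1)$. All other coordinates have variance $1/N$. Hence (6) gives
$$\|xf_l-\varepsilon Q_{ll}\Pi^{(l)}_{11}hh'\|_2\lesssim N^{-1/2}=o(\varepsilon).$$
The factor $Q_{ll}\Pi_{11}^{(l)}$ is $\varepsilon$-concentrated, with mean $m_0\asymp1$. Also, (12) gives $\mathbb EJ^\circ=o(\varepsilon^2)$. Consequently
$$\big\|J/\mathbb EJ-|hh'|^2\big\|_1\to0,\qquad \mathbb EJ\sim m_0^2\varepsilon^2 .$$
For each $u>0$, the function $\log(\cdot+u)$ is Lipschitz on $[0,\infty)$. Thus
$$\liminf\mathcal G(J)\ge-\mathbb E\log(|hh'|^2+u).$$
The right side tends to $2\gamma$ as $u\downarrow0$. With (13), this completes (iii).

### D. Dynamic Range Above the Number of Antennas

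Let $\varepsilon\ge1$ and $r=s=1$, again with antenna 1 remote. Keep only subnetwork 2 and use ZF. As $N_0\to0$, every user has $R-\bar R\to\log\bar T-\mathbb E\log T$.

System (2) implies $\sum_j\psi_j=N-K+\alpha\sum_i\phi_i$. Differentiating at zero gives $N\bar T=\sum_i\phi_i\ge\phi_l$. Since $\psi_1\le(1+\varepsilon\phi_l)^{-1}$ and $\psi_j\le1$,
$$1=\sum_jv_{lj}\phi_l\psi_j\le\frac{\varepsilon\phi_l}{1+\varepsilon\phi_l}+\phi_l .$$
Therefore $\phi_l(1+\varepsilon\phi_l)\ge1$, and $N\bar T\ge1/(2\sqrt\varepsilon)$.

For the true normalization, $\|f_l\|^2=1/t_l$, so (6) gives
$$NT\le2\operatorname{tr}B^{(l)}+(1+2x_lB^{(l)}x_l^\dagger)/t_l .$$
By (10), $\mathbb E\operatorname{tr}B^{(l)}\lesssim1/\varepsilon$ and $\mathbb E[x_lB^{(l)}x_l^\dagger]\lesssim1$.

Because $\Pi^{(l)}$ is a projection, $t_l\ge|x_l\Pi^{(l)}e_1|^2/\Pi^{(l)}_{11}$. The right side is conditionally exponential with mean at least $\varepsilon\Pi^{(l)}_{11}$. By (5), $\mathbb E[1/\Pi_{11}^{(l)}]\lesssim1$, so $\mathbb E(\varepsilon/t_l)^{1/2}\lesssim1$. Cauchy–Schwarz now gives $\mathbb E(\varepsilon NT)^{1/4}\lesssim1$. Hence $\mathbb E\log(NT)\le-\log\varepsilon+C$, which proves (iv).

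### E. Own-Beam Error Under RZF

Let $\kappa\ge N^{1/2}$, $r=1$, and $s=\lceil1/\varepsilon\rceil$. Keep only subnetwork 2 and consider user $l$. Take $\alpha=1$ and $N_0/P_2=N/K$, which satisfies the regularization rule used in the experiments of [1].

We have $\phi_l\ge1/4$. Lemma 2 and (11) then give $\bar Z\gtrsim\mathbb EW\gtrsim\varepsilon$, so $\bar R\le\log(1/\varepsilon)+C$.

On the other hand, (10) shows that $T$ and $x_lB^{(l)}x_l^\dagger$ have $L^2$ norm $O(1/\kappa)$. Also $Q_{ll}\le1$, and $(1-Q_{ll})^{-1}=1+1/t_l$ has bounded moments by Appendix A. Hence $\mathbb EZ\lesssim1/\kappa$, and (7) gives $R\ge\log\kappa-C$. Thus $R-\bar R\ge\log(\kappa^2/N)-C$, which completes Theorem 2.

## VI. Conclusion

For independent Rayleigh fading and antenna-to-user ratios in a fixed interval above one, SERE is uniformly asymptotically exact if and only if $\kappa=o(\sqrt N)$. Beyond this range, its worst-case ZF error rises to $\gamma$, then to $2\gamma$, and finally diverges. Under RZF, a leave-one-out correction removes an additional logarithmic error.

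These are worst-case statements over gains, powers, and clusterings. They are consistent with the fixed-range theorem and the random-layout simulations of [1]. We have not determined the exact constants at the thresholds, or matching upper bounds for $\kappa>N/\log N$.

## Appendix A: Proof of Lemma 1

Both appendices treat $\alpha>0$, with constants independent of $\alpha$. The case $\alpha=0$ follows by taking limits, using the moment bounds below. Put $\tau=1+\alpha$.

*1) Extreme eigenvalues.* For every $\kappa\ge1$,
$$\omega:=\max\{1,\ \|(XX^\dagger)^{-1}\|,\ \|X\|^2/\kappa\}\quad\text{satisfies}\quad\|\omega\|_p\lesssim1.\tag{14}$$
For the largest eigenvalue, add independent Gaussians to make all variances equal to $\varepsilon$. Then use Jensen's inequality and the standard norm bound for an i.i.d. Gaussian matrix.

For the smallest eigenvalue, we use the random-direction argument of [13]. Write $X$ as an i.i.d. $\mathcal{CN}(0,1/N)$ matrix plus an independent matrix, and condition on the latter. Let $d=N-K$ and fix a unit vector $u$. After a unitary change of rows, $1/(u^\dagger(XX^\dagger)^{-1}u)$ is the squared distance of the first row from the span of the others. It stochastically dominates $\mathrm{Gamma}(d+1)/N$, so
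$$\mathbb E(u^\dagger(XX^\dagger)^{-1}u)^d\le N^d/d! .$$
For uniform $u$ and any unit vector $u_0$, we have $\mathbb E|u^\dagger u_0|^{2d}=\binom{N-1}{d}^{-1}\ge2^{-N}$. Taking $u_0$ to be a top eigenvector of the inverse gives $\mathbb E\|(XX^\dagger)^{-1}\|^d\le(2e)^N$. Since $d\asymp N$, (14) follows.

In particular, $\|B\|\le\|Q\|\le\omega/\tau$. The $K$ nonzero eigenvalues of $B$ have the form $t/(t+\alpha)^2$ with $1/\omega\le t\le\kappa\omega$. They therefore lie in
$$[\,b/(4\omega),\ \omega^3\kappa b\,],\qquad b=\min\{\tau^{-2},\kappa^{-1}\}.\tag{15}$$
Note that $\tau^{-2}\le\kappa b\le1$.

*2) A concentration criterion.* Suppose that $0<\sigma\le y_0$ and that, for every fixed $p$,
$$\|y_0/Y\|_p\lesssim1,\qquad \|Y-\mathbb EY\|_p\lesssim(\sigma\|Y\|_p)^{1/2}<\infty.\tag{16}$$
Then $Y$ is $(\sigma/\mathbb EY)$-concentrated.

Indeed, Jensen gives $\mathbb EY\gtrsim y_0$, and then (16) gives $\|Y\|_p\lesssim\mathbb EY$. Markov's inequality with exponent $4p$ yields $\Pr(Y<\mathbb EY/2)\lesssim(y_0/\mathbb EY)^{2p}$. Cauchy–Schwarz on this event gives $\mathbb E(\mathbb EY/Y)^p\lesssim1$.

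*3) Traces and quadratic forms.* We use the Gaussian $L^p$ Poincaré inequality [14]. If a smooth real function satisfies $dF=2\operatorname{Re}\operatorname{tr}(M\,dX)$, then for $p\ge2$,
$$\|F-\mathbb EF\|_p\lesssim\sqrt\varepsilon\,\big\|\|M\|_{\rm F}\big\|_p .$$
Let $V,\tilde V$ be diagonal with entries in $[1/N,\varepsilon]$. For $\operatorname{tr}V\Pi$, $\operatorname{tr}VB$, and $\operatorname{tr}\tilde VQ$, the matrices $-M$ are, respectively,
$$\Pi VX^\dagger Q,\qquad BVX^\dagger Q-\Pi VX^\dagger Q^2,\qquad X^\dagger Q\tilde VQ .$$
Use $\|X^\dagger Q\|^2=\|B\|$, $\|VX^\dagger Q\|_{\rm F}^2\le\|V\|\operatorname{tr}VB$, and $\|BV\|_{\rm F}^2\le\|B\|\|V\|\operatorname{tr}VB$. Removing the powers of $\omega$ by Hölder's inequality, we obtain
$$\begin{aligned}
\|\operatorname{tr}V(\Pi-\mathbb E\Pi)\|_p&\lesssim\varepsilon\|\operatorname{tr}V\Pi\|_p^{1/2},\\
\|\operatorname{tr}V(B-\mathbb EB)\|_p&\lesssim\tau^{-1}(\varepsilon\|V\|\,\|\operatorname{tr}VB\|_p)^{1/2},\\
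\|\operatorname{tr}\tilde V(Q-\mathbb EQ)\|_p&\lesssim\varepsilon\|\operatorname{tr}\tilde VQ^2\|_p^{1/2}.
\end{aligned}\tag{17}$$

If $M\succeq0$ is independent of $x$, then $xMx^\dagger$ is conditionally a weighted sum of independent exponentials. Hence $\|xMx^\dagger\|_p\asymp\|\operatorname{tr}VM\|_p$ and
$$\|xMx^\dagger-\operatorname{tr}VM\|_p\lesssim\|\varepsilon\operatorname{tr}VM^2\|_{p/2}^{1/2}.\tag{18}$$
If $M$ is a projection of rank $d\asymp N$, this form dominates $\mathrm{Gamma}(d)/N$ and has bounded negative moments. The matrix $\Pi$ dominates the projection onto $\ker X$, and (15) gives a corresponding lower bound for $B$.

These facts verify (16) with the following parameters, whenever $\sigma\le y_0$.

| $Y$ | $y_0$ | $\sigma$ |
|---|---|---|
| $\operatorname{tr}V\Pi$ | $1$ | $\varepsilon^2$ |
| $t_i,\ \ \alpha+t_i,\ \ 1+J$ | $1$ | $\varepsilon$ |
| $T$ | $b$ | $\varepsilon^2b$ |
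| $J$ | $b$ | $\varepsilon\kappa b$ |
| $\operatorname{tr}VB$ | $b$ | $\varepsilon^2\kappa b$ |

The last two rows prove (a) and, by (R2), (b). The third row proves the claim about $T$.

*4) User entries.* Put $q_i=\mathbb EQ_{ii}\lesssim1$. By (4) and (R1), $q_i\asymp(\alpha+\mathbb Et_i)^{-1}$, and $Q_{ii}$ is $(\varepsilon q_i)$-concentrated. It follows that $1-\alpha Q_{ii}=t_iQ_{ii}$ and $(Q^2)_{ii}$ are $\varepsilon$-concentrated.

*5) Antenna entries.* Put $\pi_j=\mathbb E\Pi_{jj}$, $\tilde V_j=\operatorname{diag}(v_{ij})_i$, and $H_j=\mathbb E\operatorname{tr}\tilde V_j(Q^{[j]})^2$. By Step 4, the trace defining $H_j$ is $\varepsilon$-concentrated. Since $Q^2\preceq\omega Q/\tau$, Step 4 also gives $\tau H_j\lesssim\mathbb E\rho_j$.

Equations (17) and (18) yield $\|\rho_j-\mathbb E\rho_j\|_p\lesssim\sqrt{\varepsilon H_j}$. Thus (16) applies to $1+\rho_j$ with $y_0=1$ and $\sigma=\varepsilon$. Consequently $\pi_j\asymp(1+\mathbb E\rho_j)^{-1}$, and $\Pi_{jj}$ is $(\varepsilon\pi_j^2H_j)$-concentrated. In particular, it is $\varepsilon$-concentrated.

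Now (5), (R2), and (R3) give
$$\|B_{jj}\|_p\asymp\mathbb EB_{jj}\asymp\pi_j^2H_j\lesssim\pi_j/\tau,\qquad \mathcal G(B_{jj})\le\gamma+C\sqrt\varepsilon.\tag{19}$$
Summing over $j$ shows that $\|J\|_p\lesssim\mathbb EJ$. Finally, (R2) gives $\mathcal G(J)\le\gamma+\max_j\mathcal G(B_{jj})$, which proves (c). ∎

## Appendix B: Proof of Lemma 2

Put $\delta=\varepsilon^{3/2}$. Primes denote derivatives in $\alpha$, so $|q_i'|=\mathbb E(Q^2)_{ii}$ and $\pi_j'=\mathbb EB_{jj}$.

*1) Perturbed equations.* Gaussian integration by parts gives
$$\mathbb E[\bar X_{ij}(QX)_{ij}]=v_{ij}\mathbb E[Q_{ii}\Pi_{jj}].$$
Summing over $j$ or over $i$ yields
$$1-\alpha q_i=\sum_jv_{ij}\mathbb E[Q_{ii}\Pi_{jj}],\qquad 1-\pi_j=\sum_iv_{ij}\mathbb E[Q_{ii}\Pi_{jj}].\tag{20}$$
Equivalently,
$$q_i^{-1}=\alpha+\sum_jv_{ij}\pi_j+E_i,\qquad \pi_j^{-1}=1+\sum_iv_{ij}q_i+\tilde E_j,$$
where
$$E_i=\operatorname{Cov}(Q_{ii},\operatorname{tr}V_i\Pi)/q_i,\qquad \tilde E_j=\operatorname{Cov}(\Pi_{jj},\operatorname{tr}\tilde V_jQ)/\pi_j .$$
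We have $\mathbb E\operatorname{tr}V_i\Pi\le\mathbb Et_i\lesssim1/q_i$ and $\sum_iv_{ij}q_i\le\mathbb E\rho_j\lesssim1/\pi_j$. Cauchy–Schwarz and Appendix A therefore give
$$|E_i|\lesssim\delta,\qquad |\tilde E_j|\lesssim\delta\Big(\pi_j'\sum_iv_{ij}|q_i'|\Big)^{1/2}\lesssim\delta.\tag{21}$$

*2) A maximum principle.* Let $A$ be the symmetric bipartite matrix on users and antennas with entries $A_{ij}=v_{ij}\phi_i\psi_j$. By (2), $(I-A)\mathbf 1=(\alpha\phi,\psi)>0$. Hence $(I-A)^{-1}$ is entrywise nonnegative.

Put $a_i=q_i/\phi_i$ and $\tilde a_j=\psi_j/\pi_j$. The perturbed equations become the convex combinations
$$a_i^{-1}-\phi_iE_i=\alpha\phi_i+\sum_jA_{ij}\tilde a_j^{-1},\qquad \tilde a_j-\psi_j\tilde E_j=\psi_j+\sum_iA_{ij}a_i .$$
The function $\chi(t)=\max\{t,1/t\}-1$ is convex, vanishes at one, and is invariant under inversion. Set $z=(\chi(a_i),\chi(\tilde a_j))$, and let $z_*$ be its largest entry.

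By (21), the subtracted terms are at most half of $a_i^{-1}$ and $\tilde a_j$ in absolute value. On the relevant intervals, $|\chi'|\le4(1+z_*)^2$. Jensen's inequality gives
$$(I-A)z\le4(1+z_*)^2\,(\phi|E|,\ \psi|\tilde E|).\tag{22}$$
Comparing with $\mathbf 1$ yields $z_*\le C\delta(1+1/\alpha)(1+z_*)^2$. Now $z_*$ is continuous in $\alpha$ and tends to zero at infinity. It cannot reach one while $4C\delta(1+1/\alpha)<1$. In that range,
$$z_*\lesssim\delta(1+1/\alpha).\tag{23}$$

*3) Regularity down to zero.* For $F\in\{q_i,\pi_j\}$,
$$\tau|F'|\lesssim F\lesssim1,\qquad \tau|F''|+\tau^2|F'''|\lesssim|F'|.\tag{24}$$
The bound on $\pi_j'$ is in (19). For the other bounds, each derivative inserts a factor $Q\preceq(\omega/\tau)I$. Cauchy–Schwarz removes $\omega$, because $Q_{ii}$, $(Q^2)_{ii}$, and $B_{jj}$ have comparable $L^1$ and $L^2$ norms.

We transfer (24) to $\phi,\psi$ by block enlargement, a device familiar from [15]. Replace each $v_{ij}$ by a $\nu\times\nu$ block with entries $v_{ij}/\nu$. This preserves $\kappa$ and the aspect ratio, replicates the solution of (2), and divides $\varepsilon$ by $\nu$.

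By (23), the enlarged means converge to $\phi_i,\psi_j$ for each $\alpha>0$ as $\nu\to\infty$. They are analytic and locally uniformly bounded on $\operatorname{Re}\alpha>0$, so their derivatives converge by Vitali's theorem. Thus (24) holds for $\phi_i,\psi_j$, for every $\kappa\ge1$. In particular, $\phi,\psi,\lambda,\mu$ have positive finite limits at zero.

Define $u=(\tau\lambda_i/\phi_i,\ \tau\mu_j/\psi_j)$. By (3) and (24),
$$(I-A)u=(\tau\phi,0),\qquad 0<u\le C_0 .$$
Comparing (22) with $u+\mathbf 1$ gives $z_*\le C\delta(1+z_*)^2$. The same continuity argument now gives $z_*\lesssim\delta$ for all $\alpha>0$.

*4) A weighted comparison.* The derivatives can be much smaller than the functions, so we need an error bound proportional to $u$. Let
$$\Lambda=\sup_{\alpha>0}\max_{i,j}\{1,\ |q_i'|/\lambda_i,\ \pi_j'/\mu_j\}.$$
This is finite: (24) controls the ratios near zero, and they tend to one at infinity. By (21) and (3), $|\tilde E_j|\lesssim\delta\Lambda u_j$. Hence
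$$(I-A)z\lesssim\delta\Lambda\,(\tau\phi_i,\ \psi_ju_j).\tag{25}$$

Let $\Phi(t)=t\log(e^2C_0/t)$. It is concave, vanishes at zero, and has derivative at least one on $(0,C_0]$. At a user,
$$\sum_jA_{ij}\Phi(u_j)\le\Phi(u_i-\tau\phi_i)\le\Phi(u_i)-\tau\phi_i .$$
At an antenna, $\sum_iA_{ij}=1-\psi_j$, so
$$\sum_iA_{ij}\Phi(u_i)\le(1-\psi_j)\Phi\Big(\frac{u_j}{1-\psi_j}\Big)=\Phi(u_j)+u_j\log(1-\psi_j)\le\Phi(u_j)-\psi_ju_j .$$
Thus $(I-A)\Phi(u)\ge(\tau\phi_i,\psi_ju_j)$, and (25) gives $z\lesssim\delta\Lambda\Phi(u)$.

At users, $u_i\ge\tau\phi_i\ge\tau/(\alpha+\kappa)\ge1/\kappa$, so $z_i\lesssim\delta\Lambda Lu_i$. The antenna rows of (25), together with $u_j=\sum_iA_{ij}u_i$, extend this bound to antennas. We conclude that
$$|q_i-\phi_i|\lesssim\delta\Lambda L\tau\lambda_i,\qquad |\pi_j-\psi_j|\lesssim\delta\Lambda L\tau\mu_j.\tag{26}$$

*5) Recovering the derivatives.* For $0<d\le1$, Taylor's formula gives
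$$F'(\alpha)=\frac{-3F(\alpha)+4F(\alpha+d\tau)-F(\alpha+2d\tau)}{2d\tau}+O\Big(d^2\tau^2\sup_{[\alpha,\alpha+2\tau]}|F'''|\Big).$$
By (24), $\lambda_i$ and $\mu_j$ vary by bounded factors on this interval. Apply the formula to $q_i-\phi_i$ and $\pi_j-\psi_j$, using (24) and (26), and take $d=(\delta L)^{1/3}$. We obtain
$$\Big|\frac{|q_i'|}{\lambda_i}-1\Big|+\Big|\frac{\pi_j'}{\mu_j}-1\Big|\lesssim\Lambda\Big(\frac{\delta L}{d}+d^2\Big)=2\Lambda\zeta .$$
Taking suprema gives $\Lambda\le1+C\Lambda\zeta$, so $\Lambda\le2$ when $\zeta\le c$. This proves the claim for $\mathbb EB_{jj}=\pi_j'$. The claims for $q_i$ and $\pi_j$ follow from Step 3. Finally, (20) and (R1) give
$$1-\alpha q_i=e^{O(\zeta)}\sum_jv_{ij}\phi_i\psi_j=e^{O(\zeta)}(1-\alpha\phi_i).\qquad∎$$
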